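# A short proof of weak-strong continuity for an optimal control problem in photoacoustic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux, Bonnefond, Haberkorn and Privat model photoacoustic tomography by a diffusion equation coupled with a wave equation, the optical coefficients being measurable and confined between fixed positive bounds. Their analysis rests on a continuity theorem: weak $L^2$ convergence of the absorption coefficient and strong $L^2$ convergence of the diffusion coefficient imply strong convergence of the pressure. We prove this theorem from two energy identities and Rellich's theorem at fixed time. The proof needs no Aubin–Lions lemma, no subsequence and no identification of a limit, and the convergence obtained is uniform in time. An optimal control then exists whenever the total variation penalty has a positive weight. The same estimate yields the first order optimality conditions (with some misprints corrected) without the implicit function theorem.

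**Keywords:** photoacoustic tomography; optimal control; energy estimate; total variation.

**AMS classification:** 49J20, 49K20, 35B30, 35R30.

## 1 Introduction

In photoacoustic imaging, a laser pulse heats a tissue, whose expansion emits an ultrasound wave. One records this wave and tries to recover the absorption coefficient $\mu_a$ and the diffusion coefficient $D$ of the tissue. Bergounioux, Bonnefond, Haberkorn and Privat [4] treat the pair $(\mu_a,D)$ as the control in a penalized least squares problem. Their main analytical result [4, Theorem 2.2] is the weak-strong continuity of the map from controls to pressures. They deduce the existence of an optimal control [4, Theorem 3.1] and then derive an optimality system [4, Theorem 3.3]. Uniqueness and stability of the optimal control were studied later in [5].

Earlier work on the continuity of such maps follows two lines.

- *Compactness of the states.* The proof in [4] bounds the fluences and their time derivatives, extracts a subsequence and applies the Aubin–Lions lemma. It then recovers the initial condition and passes to the limit in the weak formulation. A second compactness property, that of the solution operator of the wave equation, is used at the end without proof. Extraction and identification of a limit are also used in [3, Lemma 1] for the stationary optical model and in [8, Lemma 3.4] for the wave equation.

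- *Estimates on differences.* Subtracting two state equations is the classical way to prove Lipschitz dependence on a coefficient. See [8, Lemma 3.3] for the $L^\infty$ norm and [1, Lemma 2.7] for $L^q$ norms, the latter by means of higher integrability of the gradient. These estimates require the coefficients to converge in norm.

We observe that the second method suffices for the theorem of [4], although $\mu_a$ converges only weakly. The equations can be subtracted so that the increments of the coefficients multiply only the *fixed* limit fluence. At each time, the resulting errors tend to zero in $H^{-1}$, and both equations are stable for sources measured in that space. Compactness in time is therefore unnecessary. Each ingredient is classical; our contribution is the shorter argument obtained by combining them.

Section 2 recalls the model and proves the continuity theorem. Section 3 recovers the other results of [4]: existence in Section 3.1, the derivative of the cost in Section 3.2, and the optimality conditions in Section 3.3. No result of [4] is used.

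## 2 The photoacoustic model

### 2.1 The direct problem

Let $\Omega\subset\subset\mathcal B$ be bounded open subsets of $\mathbb R^d$ with $\mathcal C^1$ boundaries. Let $T,\nu>0$ and $\mathcal Q=(0,T)\times\Omega$. We are given $\Gamma\in L^\infty(\mathcal B)$, a sound speed $v_s\in L^\infty(\mathcal B)$ with $v_s\ge v_s^{\min}>0$, and a light source $S\in L^2(\mathcal Q)$. (In [4] the source is bounded.) For $0<\mu_a^{\min}<\mu_a^{\max}$ and $0<D^{\min}<D^{\max}$, set
$$
\mathcal U_{ad}=\big\{\boldsymbol\mu=(\mu_a,D)\in[L^\infty(\Omega)]^2 \ \big|\ \mu_a^{\min}\le\mu_a\le\mu_a^{\max},\ D^{\min}\le D\le D^{\max}\text{ a.e.}\big\}.
$$
Values of the controls outside $\Omega$ play no role in the equations. Functions on $\Omega$ are extended by zero to $\mathcal B$, so that $H^1_0(\Omega)\subset H^1_0(\mathcal B)$. Both spaces carry the full $H^1$ norm.

Write
$$
L_{\boldsymbol\mu}u=\frac1\nu\partial_tu+\mu_au-\operatorname{div}(D\nabla u),\qquad Au=-\operatorname{div}(v_s^2\nabla u).
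$$
The fluence $I=I(\boldsymbol\mu)$ and the pressure $p=p(\boldsymbol\mu)$ solve
$$
L_{\boldsymbol\mu}I=S\ \text{ in }\mathcal Q,\qquad I|_{\partial\Omega}=0,\qquad I(0)=0, \tag{2.1}
$$
$$
\partial_t^2p+Ap=\Gamma\mu_aI\ \text{ in }(0,T)\times\mathcal B,\qquad p|_{\partial\mathcal B}=0,\qquad p(0)=\partial_tp(0)=0. \tag{2.2}
$$

Like [4], we take the textbook well-posedness of these linear equations for granted; see [10, Chapter 3].

**Theorem 2.1.** *Let $\boldsymbol\mu\in\mathcal U_{ad}$.*

*i) For any right-hand side in $L^2(\mathcal Q)$, Problem (2.1) has a unique solution in $L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Functions $u,v$ in this space belong to $\mathcal C([0,T];L^2(\Omega))$ and satisfy $\frac{d}{dt}(u,v)_{L^2}=\langle\partial_tu,v\rangle+\langle\partial_tv,u\rangle$.*

*ii) For any right-hand side in $L^2((0,T)\times\mathcal B)$, Problem (2.2) has a unique solution in $\mathcal C([0,T];H^1_0(\mathcal B))\cap\mathcal C^1([0,T];L^2(\mathcal B))\cap H^2(0,T;H^{-1}(\mathcal B))$.*

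### 2.2 Sensitivity analysis

Here is the main theorem. It contains [4, Theorem 2.2], where the pressures are shown to converge in $L^2((0,T)\times\mathcal B)$ along a subsequence.

**Theorem 2.2.** *Let $\boldsymbol\mu^n=(\mu_a^n,D^n)$ and $\boldsymbol\mu=(\mu_a,D)$ belong to $\mathcal U_{ad}$. Assume that $\mu_a^n\rightharpoonup\mu_a$ weakly and $D^n\to D$ strongly in $L^2(\Omega)$. Then, for the whole sequence,*
$$
I(\boldsymbol\mu^n)\to I(\boldsymbol\mu)\ \text{ in }L^2(0,T;H^1_0(\Omega)),\qquad p(\boldsymbol\mu^n)\to p(\boldsymbol\mu)\ \text{ in }\mathcal C([0,T];L^2(\mathcal B)).
$$

*Proof.* Denote by $\|\cdot\|_+$ and $\|\cdot\|_-$ the norms of $L^2(0,T;H^1_0(\mathcal B))$ and of its dual $L^2(0,T;H^{-1}(\mathcal B))$. Constants $C$ do not depend on the controls. Let $I,p$ be the states of $\boldsymbol\mu$, and let $\tilde I,\tilde p$ be those of any other control $\tilde{\boldsymbol\mu}=\boldsymbol\mu+(\xi_a,\xi_D)\in\mathcal U_{ad}$. Set $w=\tilde I-I$ and $z=\tilde p-p$.

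**Step 1: the fluence.** We have $w(0)=0$ and
$$
L_{\tilde{\boldsymbol\mu}}w=(L_{\boldsymbol\mu}-L_{\tilde{\boldsymbol\mu}})I=-\xi_aI+\operatorname{div}(\xi_D\nabla I).
$$
Test with $w$ and discard the nonnegative term $\frac1{2\nu}\|w(T)\|_{L^2}^2$. This gives
$$
\min(\mu_a^{\min},D^{\min})\,\|w\|_+\le\|\xi_aI\|_-+\|\xi_D\nabla I\|_{L^2(\mathcal Q)}.
$$

**Step 2: the pressure.** The function $z$ has zero initial data and solves
$$
\partial_t^2z+Az=h,\qquad h=\Gamma\tilde\mu_aw+\xi_a\Gamma I.
$$
As $A:H^1_0(\mathcal B)\to H^{-1}(\mathcal B)$ is bounded, symmetric and coercive, $(f,g)_*=\langle f,A^{-1}g\rangle$ is an equivalent inner product on $H^{-1}(\mathcal B)$. Take this inner product of the equation with $\partial_tz$. Since $(Az,\partial_tz)_*=(z,\partial_tz)_{L^2}$, we get
$$
E(t):=\|\partial_tz(t)\|_*^2+\|z(t)\|_{L^2}^2=2\int_0^t(h,\partial_tz)_*\le C\|h\|_-\max_{[0,T]}\sqrt E .
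$$
Hence $\max_t\|z(t)\|_{L^2}\le C\|h\|_-\le C(\|w\|_++\|\xi_a\Gamma I\|_-)$. Together with Step 1,
$$
\|w\|_++\max_{[0,T]}\|z(t)\|_{L^2(\mathcal B)}\le C\big(\|\xi_aI\|_-+\|\xi_a\Gamma I\|_-+\|\xi_D\nabla I\|_{L^2(\mathcal Q)}\big). \tag{2.3}
$$

**Step 3: the limit.** Take $\tilde{\boldsymbol\mu}=\boldsymbol\mu^n$, and note that $I$ in (2.3) does not depend on $n$. The sequences $\xi_a^n$ and $(\xi_D^n)^2$ are bounded in $L^\infty(\Omega)$ and tend to zero weakly in $L^2(\Omega)$. By density of $L^2$ in $L^1$, their integrals against any fixed $L^1$ function tend to zero. In particular,
$$
\|\xi_D^n\nabla I\|_{L^2(\mathcal Q)}^2=\int_\Omega(\xi_D^n)^2\Big(\int_0^T|\nabla I|^2\,dt\Big)dx\to0 .
$$

Now let $u=I$ or $u=\Gamma I$, and fix $t$. Since $u(t)\varphi\in L^1$ for every $\varphi\in L^2(\mathcal B)$, we have $\xi_a^nu(t)\rightharpoonup0$ in $L^2(\mathcal B)$. By Rellich's theorem the embedding $L^2(\mathcal B)\subset H^{-1}(\mathcal B)$ is compact, so $\|\xi_a^nu(t)\|_{H^{-1}}\to0$. This norm is at most $C\|u(t)\|_{L^2}$, and dominated convergence gives $\|\xi_a^nu\|_-\to0$. Thus the right-hand side of (2.3) tends to zero. □

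## 3 The inverse problem

### 3.1 The optimal control problem

Consider sources $S_1,\dots,S_s\in L^2(\mathcal Q)$, with corresponding states $I_k,p_k$. Let $\omega\subset\mathcal B$ be a measurable observation set and $p_k^{\rm obs}\in L^2((0,T)\times\omega)$ the data. Fix $\alpha,\beta\ge0$ and a bounded linear operator $B$ on $L^2(\Omega)$. The problem of [4] is
$$
(\mathcal P)\qquad\min_{\boldsymbol\mu\in\mathcal U_{ad}}J(\boldsymbol\mu),\qquad J(\boldsymbol\mu)=\mathcal F(\boldsymbol\mu)+\alpha\|B\mu_a\|_{L^2(\Omega)}^2+\beta\,TV(D),
$$
where $J=+\infty$ if $D\notin BV(\Omega)$, and
$$
\mathcal F(\boldsymbol\mu)=\frac12\sum_{k=1}^s\int_0^T\!\!\int_\omega(p_k-p_k^{\rm obs})^2 .
$$

We use three standard facts on the total variation [2, Chapter 3]. It is convex and lower semicontinuous on $L^1(\Omega)$. It does not increase under truncation. Finally, $BV(\Omega)$ embeds compactly in $L^1(\Omega)$.

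**Theorem 3.1.** *If $\alpha\ge0$ and $\beta>0$, then $(\mathcal P)$ has a solution.*

*Proof.* We apply the direct method, as in [4]. The cost is nonnegative, and finite at constant controls. Along a minimizing sequence, $D^n$ is therefore bounded in $BV(\Omega)$. After extraction, $\mu_a^n\rightharpoonup\bar\mu_a$ in $L^2(\Omega)$ and $D^n\to\bar D$ in $L^1(\Omega)$, hence in $L^2(\Omega)$ by the uniform bounds. The limit is admissible because $\mathcal U_{ad}$ is closed and convex in $[L^2(\Omega)]^2$. By Theorem 2.2, $\mathcal F(\boldsymbol\mu^n)\to\mathcal F(\bar\mu_a,\bar D)$. Both penalties are lower semicontinuous for these convergences, so $(\bar\mu_a,\bar D)$ is optimal. □

### 3.2 The derivative of the cost functional

In [4], the derivative of $\mathcal F$ comes from the implicit function theorem and two linearized systems. Estimate (2.3) lets us use an exact formula for the increment instead. This is a classical device in optimal control; see [11] for a recent use in photoacoustics.

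For $\boldsymbol\mu\in\mathcal U_{ad}$, the adjoint states of [4] solve
$$
\partial_t^2q_1^k+Aq_1^k=\mathbb 1_\omega(p_k-p_k^{\rm obs})\ \text{ in }(0,T)\times\mathcal B,\qquad q_1^k(T)=\partial_tq_1^k(T)=0, \tag{3.1}
$$
$$
-\frac1\nu\partial_tq_2^k+\mu_aq_2^k-\operatorname{div}(D\nabla q_2^k)=\Gamma\mu_aq_1^k\ \text{ in }\mathcal Q,\qquad q_2^k(T)=0, \tag{3.2}
$$
with homogeneous Dirichlet conditions. Theorem 2.1 applies to both problems after reversing time. Hence the functions
$$
g_a=\sum_{k=1}^s\int_0^T(\Gamma q_1^k-q_2^k)I_k\,dt,\qquad g_D=-\sum_{k=1}^s\int_0^T\nabla q_2^k\cdot\nabla I_k\,dt \tag{3.3}
$$
belong to $L^1(\Omega)$.

**Theorem 3.2.** *Let $\boldsymbol\mu\in\mathcal U_{ad}$. There is a constant $C$ such that, for every $\xi=(\xi_a,\xi_D)$ with $\boldsymbol\mu+\xi\in\mathcal U_{ad}$,*
$$
\Big|\mathcal F(\boldsymbol\mu+\xi)-\mathcal F(\boldsymbol\mu)-\int_\Omega(g_a\xi_a+g_D\xi_D)\Big|\le C\|\xi\|_{L^\infty}^2 .
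$$
*In particular, $(g_a,g_D)$ represents the derivative of $\mathcal F$ in every admissible direction.*

*Proof.* It suffices to treat one source. With the notation of Section 2.2, the equations for the differences can also be written
$$
\partial_t^2z+Az=\Gamma(\xi_a\tilde I+\mu_aw),\qquad L_{\boldsymbol\mu}w=-\xi_a\tilde I+\operatorname{div}(\xi_D\nabla\tilde I).
$$
The functions $(\partial_tz,q_1)_{L^2}-(z,\partial_tq_1)_{L^2}$ and $(w,q_2)_{L^2}$ vanish at $t=0$ and $t=T$. In the spaces of Theorem 2.1 they may be differentiated by the product rule, as one sees by mollifying in time. Integrating their derivatives gives, in turn,
$$
\int_0^T\!\!\int_\omega(p-p^{\rm obs})z=\int_{\mathcal Q}\Gamma q_1(\xi_a\tilde I+\mu_aw),\qquad
\int_{\mathcal Q}\Gamma\mu_aq_1w=-\int_{\mathcal Q}\big(\xi_aq_2\tilde I+\xi_D\nabla q_2\cdot\nabla\tilde I\big).
$$
Expanding the square in $\mathcal F$, we obtain
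$$
\mathcal F(\boldsymbol\mu+\xi)-\mathcal F(\boldsymbol\mu)=\int_{\mathcal Q}\big(\xi_a(\Gamma q_1-q_2)\tilde I-\xi_D\nabla q_2\cdot\nabla\tilde I\big)+\frac12\int_0^T\!\!\int_\omega z^2 .
$$
Replacing $\tilde I$ by $I$ changes the first integral by at most $C\|\xi\|_{L^\infty}\|w\|_+$. By (2.3), both $\|w\|_+$ and $\max_t\|z(t)\|_{L^2}$ are at most $C\|\xi\|_{L^\infty}$, and the claim follows. □

### 3.3 First order optimality conditions

It remains to separate the total variation from the bounds on $D$. The usual sum rule for subdifferentials does not apply in $L^2$, where neither term has a point of continuity. This difficulty is handled by a reparametrization in [7, 8], by smoothing and penalization in [12], and with additional cutoff arguments in [1]. We combine truncation with exact penalization by a distance function, in the spirit of Clarke [6, Section 2.4].

For bounded $\bar D\in BV(\Omega)$ and $\delta\in L^1(\Omega)$, we write $\delta\in\partial TV(\bar D)$ if
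$$
TV(u)\ge TV(\bar D)+\int_\Omega\delta\,(u-\bar D)\qquad\text{for all }u\in L^\infty(\Omega). \tag{3.4}
$$

**Theorem 3.3.** *Let $\alpha\ge0$, $\beta>0$, and let $(\bar\mu_a,\bar D)$ solve $(\mathcal P)$. Define the states by (2.1)–(2.2), the adjoint states by (3.1)–(3.2), and $g_a,g_D$ by (3.3), all at this control. Then there is $\delta^*\in\partial TV(\bar D)$ such that, for all $(\mu_a,D)\in\mathcal U_{ad}$,*
$$
\int_\Omega(g_a+2\alpha B^*B\bar\mu_a)(\mu_a-\bar\mu_a)\ge0, \tag{3.5}
$$
$$
\int_\Omega(g_D+\beta\delta^*)(D-\bar D)\ge0. \tag{3.6}
$$
*If $g_D\in L^2(\Omega)$, then $\delta^*\in L^2(\Omega)$ and (3.4) holds for all $u\in L^2(\Omega)$. When $\beta=0$, any solution satisfies (3.5) and (3.6) with the term $\beta\delta^*$ deleted.*

*Proof.* Moving $\bar\mu_a$ along the segment towards $\mu_a$ and applying Theorem 3.2 gives (3.5). Doing the same with $\bar D$, and using the convexity of $TV$, gives
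$$
\int_\Omega g_DD+\beta\,TV(D)\ge\int_\Omega g_D\bar D+\beta\,TV(\bar D) \tag{3.7}
$$
for every admissible $D\in BV(\Omega)$. If $\beta=0$, this extends to every admissible $D$: extend $D$ by $D^{\min}$, mollify, and use dominated convergence.

Assume $\beta>0$. Let $Pu=\min(D^{\max},\max(D^{\min},u))$. On the space $X=L^1(\Omega;(1+|g_D|)\,dx)$, which contains $L^\infty(\Omega)$, define
$$
\Phi(u)=\int_\Omega\big(g_Du+|g_D|\,|u-Pu|\big).
$$
Since $|u-Pu|$ is the distance from $u$ to $[D^{\min},D^{\max}]$, the function $\Phi$ is finite, convex and Lipschitz on $X$. Moreover, $\Phi(u)\ge\int_\Omega g_DPu$ and $TV(u)\ge TV(Pu)$. By (3.7), $\bar D$ therefore minimizes $\Phi+\beta\,TV$ over all of $X$.

For two proper, convex, lower semicontinuous functions on a Banach space, one of them finite and continuous, the subdifferential of the sum is the sum of the subdifferentials [9, Chapter I, Proposition 5.6]. Thus $TV$ has a subgradient $\delta^*\in X'$ at $\bar D$ with $-\beta\delta^*\in\partial\Phi(\bar D)$.

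Under the pairing $\int_\Omega\delta u\,dx$, the dual $X'$ consists of the functions bounded by a multiple of $1+|g_D|$. So $\delta^*\in L^1(\Omega)$ and (3.4) holds. For admissible $D$,
$$
\int_\Omega g_D(D-\bar D)=\Phi(D)-\Phi(\bar D)\ge-\beta\int_\Omega\delta^*(D-\bar D),
$$
which is (3.6). Finally, if $g_D\in L^2(\Omega)$, then $X'\subset L^2(\Omega)\subset X$. □

**Remark 3.1.** Conditions (3.5)–(3.6) are conditions (3.22)–(3.23) of [4], with the factor $\beta$ restored. Their expanded forms (3.24)–(3.25) in [4] contain two further misprints: the time integrals are omitted, and the inequality in (3.25) is reversed relative to (3.23). Also, [4] writes the pairings as $L^2$ inner products, which presupposes $g_D\in L^2(\Omega)$. Theorem 3.3 covers that case but does not require it.

## 4 Conclusion

The continuity theorem of [4] follows from estimate (2.3), whose right-hand side involves a single fixed fluence. Applied to a minimizing sequence, this estimate gives an optimal control when $\beta>0$. Applied to small admissible perturbations, it gives the derivative of the cost, and hence the optimality system. The argument does not address uniqueness of the optimal control or the limit of pointwise sensors.
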